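# Learning Approximately Rational Stochastic Tree Languages from Examples and Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference algorithms for stochastic tree languages usually assume that the target is exactly rational. We remove this assumption. The learner receives trees drawn from an arbitrary distribution $P$ and may query an unnormalized score. Suppose that, on trees of size at most $L$, the distribution $P$ is within $\ell_1$ distance $\eta$ of a rational series of dimension $n$, and within $\eta$ of an unknown multiple of the score. Suppose also that the larger trees have total probability $\rho\le 1/2$. We give an algorithm that outputs, with probability $1-\delta$, a generator whose $\ell_1$ error is at most $L^{\kappa}\eta+2\rho+\epsilon$, where $\kappa$ is an absolute constant. It runs in time polynomial in $L$, $1/\epsilon$, $1/\delta$ and the size of an $n$-dimensional representation, with no condition on signs or singular values. The generator makes no queries, but it is not a tree automaton. Since the factor $L^\kappa$ does not depend on $n$, the result also applies to targets of infinite dimension whose rational approximations converge at any polynomial rate.

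## 1 Introduction

A stochastic tree language is *rational* when it has a finite-dimensional linear representation, possibly with negative parameters. This class contains every distribution defined by a probabilistic tree automaton. Denis and Habrard [1] proved that it is identifiable in the limit, and they noted a difficulty: on a finite sample, the inferred series may take negative values or fail to be summable (see also [2]). A second difficulty is that a real target is at best close to a rational language. One would like to obtain a true distribution, in polynomial time, with an error controlled by the distance from the target to the class.

Examples alone are unlikely to be enough. The guarantees of spectral methods [3,4] depend on singular values of the target, and probabilistic automata can encode noisy parities [5,6]. We therefore also let the learner ask for the value of a tree, a kind of query already considered in [1]. The answers may be unnormalized and inexact. Such queries are not enough by themselves either, since they cannot efficiently locate a distribution concentrated on one unknown tree.

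Exactly rational tree series can be learned from exact value queries and equivalence queries [7,8]. For distributions on strings, Mahajan *et al.* [9] studied conditional queries, and Liu and Moitra [10] showed that these suffice to learn every distribution of exactly low rank. Golowich, Liu and Shetty [11] allow an approximation error for a different notion, the rank of logit matrices. Their bound grows polynomially with the rank, so the approximation error must decrease like a large power of the rank. Low-rank tensor formats are also fitted to density evaluations in numerical analysis [12,13]. To our knowledge, none of these works gives a polynomial-time guarantee in total variation for all approximately rational tree languages.

Our main result (Theorem 2) gives such a guarantee. With the notation of the abstract, the learned distribution $\widehat P$ satisfies

$$\sum_t|\widehat P(t)-P(t)|\le L^{\kappa}\eta+2\rho+\epsilon .$$

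The dimension $n$ affects the running time, but not the factor in front of $\eta$. Hence approximation errors of order $n^{-\alpha}$ suffice for polynomial-time learning, however small the fixed exponent $\alpha>0$ is (Corollary 1).

The main obstacle is the accumulation of errors. A tree can be assembled from its parts in $O(\log L)$ rounds. However, a linear projection onto $n$ dimensions can multiply an $\ell_1$ error by a power of $n$, and projecting at each round gives a bound of the form $n^{O(\log L)}\eta$, as in [14]. We merge two parts by two successive $\ell_1$ regressions, the second of which is solved when the hypothesis is evaluated. This nonlinear operation loses only an absolute constant.

Several ingredients are borrowed. Solving convex programs at evaluation time to control errors is an idea of Liu and Moitra [10]. We also use the balancing of expressions [15], row-then-column decoding of product codes [16], $\ell_1$ regression as an agnostic learner [17], max-norm matrix factorization [18] and divide-and-conquer particle sampling [19].

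Section 2 states the problem and recalls standard tools. Section 3 describes the representation used by the learner. Section 4 presents the inference algorithm and the main theorems. Section 5 discusses limitations.

## 2 Preliminaries

### 2.1 Rational Tree Series and the Learning Problem

Let $\mathcal F$ be a finite ranked alphabet and $T(\mathcal F)$ the set of trees over it. We write $|t|$ for the number of nodes of $t$, and $T_L$ for the set of trees with $|t|\le L$.

A *linear representation* $(V,\mu,\lambda)$ consists of a real vector space $V$, a $p$-linear map $\mu(f):V^p\to V$ for each symbol $f$ of arity $p$, and a linear form $\lambda$. It computes the series $r(t)=\lambda(\mu(t))$, where $\mu(f(t_1,\dots,t_p))=\mu(f)(\mu(t_1),\dots,\mu(t_p))$. If $\dim V\le n$, we say that $r$ is *rational of dimension $n$* [20]. We put

$$N=n+\sum_{f\in\mathcal F}\ \sum_{0\le i<\mathrm{arity}(f)}n^i .$$

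This number is polynomial in the size of an $n$-dimensional representation.

For a real function $g$, we write $\|g\|=\sum_x|g(x)|$ and $g^+=\max(g,0)$. The Euclidean norm is denoted by $|\cdot|_2$. For a nonzero measure $\pi$, we write $\bar\pi=\pi/\|\pi\|$.

The learner receives independent examples from a distribution $P$. It may also query a fixed function $S$ with nonnegative rational values, called the *score*. All running times below may depend polynomially on the bit length of the answers.

**Definition 1.** *The pair $(P,S)$ is* $\eta$-close to dimension $n$ on $T_L$ *if there are a rational series $r$ of dimension $n$ and a number $Z>0$ such that*

$$\sum_{t\in T_L}|P(t)-r(t)|\le\eta\qquad\text{and}\qquad\sum_{t\in T_L}|P(t)-S(t)/Z|\le\eta .$$

The series $r$ need not be nonnegative or summable. The learner knows none of $r$, $Z$ and $\eta$.

A *generator* is a randomized program that outputs a tree, and an *evaluator* is a deterministic program that computes a nonnegative function. Neither has access to $P$ or $S$.

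### 2.2 Empirical Means and Regression

Let $\tau\in(0,1)$. Consider a family of functions with values in $[-M,M]$, fixed before a sample is drawn, that is covered by $H$ balls of radius $\tau/4$ for the supremum norm. By Hoeffding's inequality, $O(M^2\tau^{-2}\log(2H/\delta))$ independent draws ensure, with probability $1-\delta$, that all empirical means are within $\tau$ of their expectations. We then call the sample *representative* for the family. In all our applications, $M$ and $\log H$ are polynomially bounded.

The *regression of radius $K$* of numbers $h_1,\dots,h_m$ on vectors $z_1,\dots,z_m$ is a vector $\theta$ that minimizes $\frac1m\sum_i|h_i-\langle z_i,\theta\rangle|$ over $|\theta|_2\le K$, up to an additive error $\tau$. We fix a deterministic polynomial-time algorithm for this convex problem [21], with output on a fixed grid of inverse-polynomial mesh.

Let $\pi$ be a nonzero measure with $\|\pi\|\le2$, let $\phi$ take values in the unit ball of a space of polynomial dimension, and let $\mathcal H$ be a family of at most exponentially many functions with values in $[-K,K]$. A polynomial sample from $\bar\pi$ is, with high probability, representative for the functions $|h-\langle\phi,\theta\rangle|$ with $h\in\mathcal H$ and $|\theta|_2\le K$. In that case, for every $h\in\mathcal H$, the regression $\hat\theta$ of $h$ on $\phi$ over the sample satisfies

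$$\|\pi\,(h-\langle\phi,\hat\theta\rangle)\|\le\min_{|\theta|_2\le K}\|\pi\,(h-\langle\phi,\theta\rangle)\|+6\tau. \tag{1}$$

Finally, for any function $A$ and any weight function $w$ with values in $[0,1]$, the triangle inequality gives

$$\|P-wA\|\le\|P-A\|+\|(1-w)P\|. \tag{2}$$

## 3 A Hierarchical Representation for Stochastic Tree Languages

### 3.1 Encoding Trees as Words

Let $\ell=2^D$. The *dyadic intervals* of $\{1,\dots,\ell\}$ are obtained by repeated halving. Given such an interval $I$, a function on $\Sigma^\ell$ can be read as a matrix. Its rows are indexed by the words $x$ on $I$, and its columns by the words $y$ on the complement of $I$. We call the rank of this matrix the *rank across $I$*.

**Lemma 1.** *Let $L\ge2$. There are an alphabet $\Sigma$ with $|\mathcal F|+5$ letters, a power of two $\ell$ with $2\le\ell\le L^4$, and an injection $\mathrm{enc}:T_L\to\Sigma^\ell$, computable and invertible in polynomial time, with the following property. If $r$ is rational of dimension $n$, then the function $\tilde r$ equal to $r(t)$ at $\mathrm{enc}(t)$ and to $0$ elsewhere has rank at most $((L+1)(N+N^2)+4)^2$ across every dyadic interval.*

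*Proof.* We first reduce to a single binary symbol $@$. Recursively replace $f(t_1,\dots,t_p)$ by $@(\cdots@(@(f,t_1),t_2)\cdots,t_p)$. The image of $t$ has $|t|$ leaves.

Let $V'$ be the direct sum of $V$ and of one copy $V_{f,i}$ of $V^{\otimes i}$ for each $f$ and each $0\le i<\mathrm{arity}(f)$. A leaf $f$ has value $\mu(f)\in V$ if its arity is zero, and value $1\in V_{f,0}$ otherwise. The symbol $@$ maps $(u,v)\in V_{f,i}\times V$ to $u\otimes v\in V_{f,i+1}$, or to $\mu(f)(u\otimes v)\in V$ when $i+1$ is the arity of $f$. It vanishes on all other pairs of summands. Extend $\lambda$ by zero. This representation has dimension at most $N$. It computes $r$ on the images of trees and zero on all other binary trees.

A *piece* is a binary tree, or a binary context with one hole $\Box$. Its *weight* is its number of leaves other than the hole. Its value lies in $V'$ for a tree and in $\mathrm{End}(V')$ for a context. Single leaves and $\Box$ are called *atoms*. Any other piece, of weight $k$, has a unique decomposition of one of the following kinds.

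- A tree is $c[@(t_1,t_2)]$, where $@(t_1,t_2)$ has weight greater than $k/2$, and $t_1,t_2$ have weight at most $k/2$. Indeed, the subtrees of weight greater than $k/2$ form a chain.
- A context is $c[@(t,c')]$ or $c[@(c',t)]$, where $c$ has weight at most $k/2$, and $c$ and $t$ together have weight greater than $k/2$. Indeed, the accumulated weight first exceeds $k/2$ at exactly one node of the path to the hole.

Thus each non-atomic piece has one of three forms and has three components. By induction, the recursive decomposition has depth at most $2\lfloor\log_2k\rfloor$ for a tree, and at most $2\lfloor\log_2k\rfloor+1$ for a non-atomic context.

Let $\Sigma$ consist of $\mathcal F$, the hole, a blank and three labels naming the forms. A piece of depth at most $d$ is encoded by a word of length $4^d$, as follows. An atom is written as its letter followed by blanks. For any other piece, the first quarter holds its label followed by blanks, and the other quarters encode its components. We define $\mathrm{enc}$ by taking $d=2\lfloor\log_2L\rfloor$.

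Let $W=\mathbb R^4\oplus\bigoplus_{k=0}^L(V'\oplus\mathrm{End}(V'))$. For a word $x$ whose length is a power of four, define $\sigma(x)\in W$ as follows.

- If $x$ encodes a piece of weight at most $L$, then $\sigma(x)$ is its value, placed in the summand given by its type and weight.
- If $x$ is entirely blank, or is a label followed by blanks, then $\sigma(x)$ is the corresponding basis vector of $\mathbb R^4$.
- Otherwise $\sigma(x)=0$.

The conditions that characterize atoms and decompositions involve only types and weights. The value of a piece is multilinear in the values of its components. Hence $\sigma(x_1x_2x_3x_4)$ is a four-linear function of $\sigma(x_1),\dots,\sigma(x_4)$. Moreover, $\tilde r$ is a linear function of $\sigma$.

Every dyadic interval is an aligned block whose length is a power of four, or the union of two sibling blocks of this kind. The rank across it is therefore at most $(\dim W)^2$. □

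### 3.2 Defining and Sampling the Representation

**Definition 2.** *A* hierarchical model with bound $K$ *on $\Sigma^\ell$ assigns a measure $\pi_I$ on $\Sigma^I$ to each dyadic interval $I$, with $1/2\le\|\pi_I\|\le2$. If $I$ is a single position, $\pi_I$ is a probability distribution. If $I$ has halves $I_1,I_2$, then*

$$\pi_I(x_1,x_2)=\pi_{I_1}(x_1)\,\pi_{I_2}(x_2)\,g_I(x_1,x_2),$$

*where $0\le g_I\le K$ and, for all $x_1$ and all $x_2$ respectively,*

$$\sum_{x_2}\pi_{I_2}(x_2)g_I(x_1,x_2)\le3,\qquad\sum_{x_1}\pi_{I_1}(x_1)g_I(x_1,x_2)\le3. \tag{3}$$

Recursive rejection sampling from such a model could cost $K^D$ steps. Condition (3) allows a polynomial cost.

**Lemma 2.** *Given a hierarchical model with bound $K\ge1$ and $\zeta\in(0,1)$, one can sample from a distribution within $\ell_1$ distance $\zeta$ of $\bar\pi_I$, using a number of steps and of evaluations of the functions $g_J$, $J\subseteq I$, that is polynomial in $\ell,|\Sigma|,K,1/\zeta$.*

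*Proof.* Let $m\ge K\ell^3$ be an integer. We build a multiset of words for each interval, from the bottom up. For a single position, we take $m$ independent draws. For a larger interval, we consider all pairs from the multisets of its halves, and we keep each pair independently with probability $g_I(x_1,x_2)/m$.

Let $M_I$ be the measure that gives mass $1/m$ to each element of the multiset, and write $M_I(h)$ for the integral of $h$. By induction, $\mathbb E\,M_I=\pi_I$. We claim that, if $|I|=2^d$,

$$\operatorname{Var}M_I(h)\le v_d\,\pi_I(h^2),\qquad v_d=8^d/m. \tag{4}$$

This holds for $d=0$. Assume it for the halves of $I$, and write $M_{I_i}=\pi_{I_i}+\Delta_i$. The signed measures $\Delta_1,\Delta_2$ are independent and centered. Given the two multisets, the expectation of $M_I(h)-\pi_I(h)$ is

$$(\Delta_1\otimes\pi_{I_2})(g_Ih)+(\pi_{I_1}\otimes\Delta_2)(g_Ih)+(\Delta_1\otimes\Delta_2)(g_Ih).$$

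These three terms are uncorrelated. By (4), the Cauchy–Schwarz inequality and (3), each of the first two has variance at most $3v_d\pi_I(h^2)$. Applying (4) twice bounds the variance of the third by $Kv_d^2\pi_I(h^2)$. The selection of pairs adds a conditional variance whose expectation is at most $\pi_I(h^2)/m$. Since $Kv_d\le1$, we have $6v_d+Kv_d^2+1/m\le8v_d$, which proves (4).

The sampler returns a uniform element of the last multiset, or a fixed word if that multiset is empty. For any set $E$, the conditional probability of returning an element of $E$ differs from $\bar\pi_I(E)$ by at most

$$\frac{|M_I(E)-\pi_I(E)|+|M_I(1)-\pi_I(1)|}{\|\pi_I\|}.$$

By (4), this quantity has expectation at most $3\sqrt{\ell^3/m}$.

To bound the running time, we stop and return a fixed word if some multiset has more than $4m$ elements. By Chebyshev's inequality, this happens with probability at most $2\ell^4/m$. Taking $m$ of order $K\ell^4/\zeta^2$ completes the proof. □

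## 4 Inference from Examples and Scores

Until Theorem 2, $P$ is a distribution on $\Sigma^\ell$, $S$ is a score on $\Sigma^\ell$, and we assume the following.

**(H)** $\|P-S/Z\|\le\eta$ for some $Z>0$. Moreover, for each dyadic interval $I$, there is a function $A_I$ of rank at most $n$ across $I$ such that $\|P-A_I\|\le\eta$.

The functions $A_I$ need not be related to each other. We denote marginals by omitting arguments, as in $P(x)$ and $P(y)$, and we write $P_I$ for the marginal on $I$.

### 4.1 Extracting Features

We first show that a low-rank approximation can be replaced by one with bounded factors. The rank enters the bound on the factors, but not the error.

**Lemma 3.** *Assume (H) with $\eta\le1$, and let $\pi$ be a measure on $\Sigma^I$. There are vectors $a(x),b(y)\in\mathbb R^n$ with $|a(x)|_2\le1$ and $|b(y)|_2\le8n^2/\tau^2$ such that*

$$\sum_{x,y}\big|P(x,y)-\pi(x)P(y)\langle a(x),b(y)\rangle\big|\le\eta+\tau+\|\pi-P_I\|.$$

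*Proof.* By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate forms have norm one. Apply this to the column space of $A_I$, with the $\ell_1$ norm. We obtain $A_I(x,y)=\sum_iu_i(x)v_i(y)$, with at most $n$ terms, $\|u_i\|=1$ and $\|v_i\|\le\|A_I\|\le2$.

Replace $u(x)$ by zero when $\sum_i|u_i(x)|>2nP(x)/\tau$. Replace $v(y)$ by zero when $\sum_i|v_i(y)|>4nP(y)/\tau$. The affected rows have probability at most $\tau/2$, and so do the affected columns. The new matrix is therefore within $\eta+\tau$ of $P$. It can be written as $P(x)P(y)\langle a(x),b(y)\rangle$ with the required norm bounds.

Now multiply row $x$ by $w(x)=\min(1,\pi(x)/P(x))$. By (2), the error increases by at most $\|\pi-P_I\|$. Since $w(x)P(x)\le\pi(x)$, we reach the stated form by shrinking $a(x)$. □

The next lemma finds row features that are almost as good as the best bounded ones. They are computed from a few entries of the row.

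**Lemma 4.** *Let $x$ and $y$ be independent random elements of finite sets $X$ and $Y$, and let $h:X\times Y\to[0,B]$ with $B\ge1$. Suppose that $\mathbb E|h(x,y)-\langle a(x),b(y)\rangle|\le e$ for some vectors with $|a(x)|_2\le1$ and $|b(y)|_2\le B$.*

*Given samples of $x$ and $y$ and access to $h$, one can find, in time polynomial in $B$, $1/\tau$ and $\log(|X||Y|/\delta)$, points $y'_1,\dots,y'_R$ and a map $\phi$ from $X$ to the unit ball of $\mathbb R^R$ such that:*

1. *$\phi(x)$ is computed in polynomial time from $h(x,y'_1),\dots,h(x,y'_R)$;*
2. *with probability $1-\delta$, there are vectors $\theta(y)$ of norm at most $B$ with $\mathbb E|h(x,y)-\langle\phi(x),\theta(y)\rangle|\le e+10\tau$.*

*Proof.* Take $R$ of order $B^2\tau^{-2}\log(4|X|/\delta)$, and fix a grid in $\mathbb R^R$ of mesh $\tau/R$. Any points $y'_1,\dots,y'_R$ and any grid vectors $b_1,\dots,b_R$ of norm at most $B+1$ define a map $\phi$: the vector $\phi(x)$ is the regression of radius one of the numbers $h(x,y'_j)$ on the vectors $b_j$. Let $\Phi$ be the set of all these maps. Then $\log|\Phi|$ is polynomially bounded.

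Draw $x_1,\dots,x_m$ and $y_1,\dots,y_m$, with $m\ge R$ polynomially large. With probability $1-\delta/2$, both of the following hold.

- The first sample is representative for the functions $|h(\cdot,y)-\langle a(\cdot),b(y)\rangle|$ and $|h(\cdot,y)-\langle\phi(\cdot),\theta\rangle|$, where $y\in Y$, $\phi\in\Phi$ and $|\theta|_2\le B$.
- The second is representative for $y\mapsto\mathbb E_x|h(x,y)-\langle a(x),b(y)\rangle|$ and for the functions $y\mapsto\min_{|\theta|_2\le B}\mathbb E_x|h(x,y)-\langle\phi(x),\theta\rangle|$, where $\phi\in\Phi$.

Minimize, up to $\tau$,

$$\frac1{m^2}\sum_{i,j}|h(x_i,y_j)-\langle u_i,v_j\rangle|\qquad\text{subject to }|u_i|_2\le1,\ |v_j|_2\le B,$$

where the vectors lie in $\mathbb R^{2m}$. This is a semidefinite program in their Gram matrix. Its feasible set is bounded and contains an explicit ball, so it can be solved in polynomial time [21]. The Gram matrix of the vectors $a(x_i),b(y_j)$ is feasible. Hence the value obtained is at most $e+3\tau$.

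Next, draw $j_1,\dots,j_R$ independently and uniformly from $\{1,\dots,m\}$, and set $y'_s=y_{j_s}$. Let $G$ be the Gram matrix of $v_{j_1},\dots,v_{j_R}$. Choose a grid vector $b_s$ within distance $\tau$ of the $s$-th column of $G^{1/2}$. These data define the output $\phi\in\Phi$.

Let $\iota:\mathbb R^R\to\mathbb R^{2m}$ be a linear isometry that sends the columns of $G^{1/2}$ to the vectors $v_{j_s}$. Then $\iota\phi(x)$ minimizes $\frac1R\sum_s|h(x,y_{j_s})-\langle u,v_{j_s}\rangle|$ over the unit ball of $\mathbb R^{2m}$, up to $3\tau$.

For fixed $x$, the Rademacher bound for Lipschitz losses of bounded linear predictors [22] applies. With probability $1-\delta'$, this average differs from the average over all $m$ columns by $O(B\sqrt{\log(2/\delta')/R})$, uniformly over $|u|_2\le1$ and independently of the dimension. By the choice of $R$, with probability $1-\delta/2$ the difference is at most $\tau$ for every $x\in X$. Comparing $\iota\phi(x_i)$ with $u_i$ then gives

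$$\frac1{m^2}\sum_{i,j}|h(x_i,y_j)-\langle\phi(x_i),\iota^*v_j\rangle|\le e+8\tau.$$

Since $|\iota^*v_j|_2\le B$ and both samples are representative, the second assertion follows. □

### 4.2 Merging Two Intervals

From now on, we set $B=8|\Sigma|n^2/\tau^2$ and $K=B^2$.

**Definition 3.** *Let $\pi$ be a measure on $\Sigma^I$, and let $\phi$ map $\Sigma^I$ into a Euclidean unit ball. The pair $(\pi,\phi)$ is* $e$-accurate *for $I$ if $\|\pi-P_I\|\le e$ and there are vectors $\theta(y)$ of norm at most $B$ such that*

$$\sum_{x,y}\big|P(x,y)-\pi(x)P(y)\langle\phi(x),\theta(y)\rangle\big|\le e.$$

Let $I$ have halves $I_1,I_2$, equipped with pairs $(\pi_1,\phi_1)$ and $(\pi_2,\phi_2)$. We write $x=(x_1,x_2)$ for a word on $I$, and $y$ for a word on its complement. We put

$$\omega(x)=\pi_1(x_1)\pi_2(x_2),\qquad\nu(x,y)=\omega(x)P(y).$$

Algorithm 1 builds a pair for $I$. It first turns the score into an estimate $k$ of the density $P/\nu$. Two regressions then replace $k$ by a function that depends on $x$ only through $\phi_1(x_1)$ and $\phi_2(x_2)$. The last two steps produce the new measure and the new features.

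All samples are fresh and of polynomial size. The functions are defined for all arguments, but they are evaluated only when needed.

> **Algorithm 1: Merge$(\pi_1,\phi_1,\pi_2,\phi_2)$**
>
> 1. Draw a sample $U$ from $\bar\omega$. For $z\in[0,\infty]$, let $k_z(x,y)=\min(K,\,zS(x,y)/\omega(x))$, with value $0$ if $\omega(x)=0$ or $S(x,y)=0$. Let $z(y)$ be the least $z$ for which $k_z(\cdot,y)$ has mean $1$ on $U$, or $\infty$ if there is none. Set $k(x,y)=k_{z(y)}(x,y)$.
> 2. Draw $U_2$ from $\bar\pi_2$. Let $\hat\theta_2(x_1,y)$ be the regression of radius $K$ of $k(x_1,\cdot,y)$ on $\phi_2$ over $U_2$. Set $k'(x,y)=\langle\phi_2(x_2),\hat\theta_2(x_1,y)\rangle$.
> 3. Draw $U_1$ from $\bar\pi_1$. Let $\hat\theta_1(x_2,y)$ be the regression of radius $K$ of $k'(\cdot,x_2,y)$ on $\phi_1$ over $U_1$. Set $k''(x,y)=\langle\phi_1(x_1),\hat\theta_1(x_2,y)\rangle^+$.
> 4. Draw words $y$ from $P(y)$, and let $g_0(x)$ be the mean of $k''(x,y)$ over them. Draw $U'_1$ from $\bar\pi_1$ and $U'_2$ from $\bar\pi_2$. Set $g(x)=g_0(x)$ if the mean of $g_0(x_1,\cdot)$ on $U'_2$ and the mean of $g_0(\cdot,x_2)$ on $U'_1$ are both at most $2$. Otherwise set $g(x)=0$. Let $\pi=\omega g$.
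> 5. Set $h(x,y)=\min(B,k''(x,y)/g(x))$, with value $0$ if $g(x)=0$. Obtain $\phi$ by applying Lemma 4 to $h$, with $x$ drawn from $\bar\pi$ and $y$ drawn from $P(y)$. Return $(\pi,\phi)$.

In the next lemma, we assume that $\bar\pi_1$, $\bar\pi_2$ and $\bar\pi$ can be sampled exactly. This assumption is removed in the proof of Theorem 1.

**Lemma 5.** *There is an absolute constant $C\ge1$ with the following property. Assume (H), let both input pairs be $e$-accurate, and suppose that $\beta=e+\eta+\tau$ satisfies $C\beta\le1/10$. Then, with probability $1-\delta$, Algorithm 1 returns a $C\beta$-accurate pair, and $g$ takes values in $[0,K]$ and satisfies (3).*

*After polynomially many operations and queries, $g(x)$ and $\phi(x)$ can be computed in polynomial time from $\phi_1(x_1)$ and $\phi_2(x_2)$, with no further query.*

*Proof.* The notation $O(\cdot)$ hides absolute constants only. Each family of functions used below is fixed before the corresponding sample is drawn. We work on the event that all these samples are representative and that the conclusion of Lemma 4 holds.

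*A common reference measure.* Accuracy for $I_1$ implies that $P$ exceeds $B\pi_1(x_1)P(x_2,y)$ by a total mass of at most $e$. Summing over $x_2$ gives

$$\sum_{x_1,y}\big(P(x_1,y)-B\pi_1(x_1)P(y)\big)^+\le e.$$

Thus the weight $w(x_1,y)=\min(1,B\pi_1(x_1)P(y)/P(x_1,y))$ satisfies $\|(1-w)P\|\le e$.

Accuracy for $I_2$ provides an approximation of $P$ of the form $\pi_2(x_2)P(x_1,y)\langle\phi_2(x_2),\theta(x_1,y)\rangle$. Multiply it by $w$, apply (2), and use $wP(x_1,y)\le B\pi_1(x_1)P(y)$. Doing the same with the halves exchanged, we obtain vectors $\theta_2(x_1,y)$ and $\theta_1(x_2,y)$ of norm at most $K$ such that

$$\|P-\nu\langle\phi_i,\theta_i\rangle\|\le2e\qquad(i=1,2). \tag{5}$$

In particular, $\|(P-K\nu)^+\|\le2e$.

*Step 1.* For each $y$, the curve $z\mapsto k_z(\cdot,y)$ is monotone in every coordinate. Its length for the supremum norm is at most $K|\Sigma|^\ell$. Hence a polynomial sample $U$ can be made representative for all the functions $k_z(\cdot,y)$.

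Fix $y$ with $P(y)>0$, and let $z^*=1/(ZP(y))$. Set

$$p=\omega k(\cdot,y),\qquad p^*=\omega k_{z^*}(\cdot,y),\qquad\gamma_y=\|p^*-P(\cdot\mid y)\|.$$

Then

$$\sum_yP(y)\gamma_y=\|\min(K\nu,S/Z)-P\|\le\eta+\|(P-K\nu)^+\|\le\eta+2e.$$

By monotonicity in $z$, one of $p$ and $p^*$ dominates the other. Therefore $\|p-p^*\|=\big|\|p\|-\|p^*\|\big|$. We also have $\big|\|p^*\|-1\big|\le\gamma_y$ and $\|\omega\|=1+O(e)$.

If $z(y)$ is finite, then $\|p\|=1+O(e+\tau)$. Otherwise, $\|p^*\|\le\|p\|\le1+O(e+\tau)$. In both cases, $\|p-P(\cdot\mid y)\|\le2\gamma_y+O(e+\tau)$. Averaging over $y$ gives

$$\|\nu k-P\|=O(\beta).$$

*Steps 2 and 3.* Apply (1) for each $(x_1,y)$, and sum with the weights $\pi_1(x_1)P(y)$. Together with (5), this gives

$$\|\nu(k-k')\|\le\|\nu(k-\langle\phi_2,\theta_2\rangle)\|+12\tau\le\|\nu k-P\|+2e+12\tau.$$

Hence $\|\nu k'-P\|=O(\beta)$. The function $k'$ is bounded by $K$ in absolute value and does not depend on $U_1$. The same argument therefore gives

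$$\|\nu(k'-\langle\phi_1,\hat\theta_1\rangle)\|\le\|\nu k'-P\|+2e+12\tau.$$

Taking a positive part cannot increase the distance to $P$. Thus

$$\|\nu k''-P\|=O(\beta),\qquad0\le k''\le K. \tag{6}$$

*Step 4.* For every $x$, the value $g_0(x)$ is within $\tau$ of $\sum_yP(y)k''(x,y)$. By (6), $\|\omega g_0-P_I\|=O(\beta)$.

If $x_1$ passes its test, then $\sum_{x_2}\pi_2(x_2)g_0(x_1,x_2)\le(1+e)(2+\tau)\le3$. The same holds for $x_2$, which proves (3).

If $x_1$ fails its test, this sum is at least $(1-e)(2-\tau)\ge3/2$. Let $q_1$ be the first marginal of $\omega g_0$. For such an $x_1$, we have $q_1(x_1)\le3(q_1(x_1)-\pi_1(x_1))$. The mass removed in these rows is therefore at most $3\|q_1-\pi_1\|$. This is $O(\beta)$, since $q_1$ and $\pi_1$ are both within $O(\beta)$ of $P_{I_1}$. The columns are treated in the same way. Consequently,

$$\|\pi-P_I\|=O(\beta). \tag{7}$$

In particular, $1/2\le\|\pi\|\le2$ if $C$ is large enough.

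*Step 5.* Let $\nu'(x,y)=\pi(x)P(y)$. By Lemma 3 and (7), there are vectors with $|a(x)|_2\le1$ and $|b(y)|_2\le B$ such that $\|P-\nu'\langle a,b\rangle\|=O(\beta)$. It follows that $\|(P-B\nu')^+\|=O(\beta)$. Since $\nu'h=\min(B\nu',\nu k'')$, inequality (6) gives

$$\|\nu'h-P\|\le\|\nu k''-P\|+\|(P-B\nu')^+\|=O(\beta).$$

Thus the hypothesis of Lemma 4 holds with error $O(\beta)$. We obtain vectors $\theta(y)$ of norm at most $B$ with $\|\nu'(h-\langle\phi,\theta\rangle)\|=O(\beta)$, and hence $\|P-\nu'\langle\phi,\theta\rangle\|=O(\beta)$. Together with (7), this proves accuracy.

*Computation.* Define the *table* of $y$ to be the list of the vectors $\hat\theta_2(u,y)$ for $u\in U_1$. Computing it takes $|U|+|U_1||U_2|$ queries to $S$.

From this table and $\phi_2(x_2)$, we obtain all the values $k'(u,x_2,y)$ with $u\in U_1$. Using the stored vectors $\phi_1(u)$, one regression gives $\hat\theta_1(x_2,y)$. The vector $\phi_1(x_1)$ then gives $k''(x,y)$.

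It therefore suffices to store the tables of the words $y$ drawn in Step 4, the tables of the $R$ words returned by Lemma 4, the vectors $b_s$ of that lemma, and the features of the sampled words. □

### 4.3 Learning the Target

**Theorem 1.** *There are an absolute constant $\kappa_0$ and an algorithm with the following property. Let $\ell\ge2$ be a power of two, let $\epsilon,\delta\in(0,1)$, and assume (H). In time polynomial in $\ell,|\Sigma|,n,1/\epsilon,1/\delta$, the algorithm outputs a generator of words and an evaluator $\pi$, both running in polynomial time. With probability $1-\delta$, the distribution $\widehat P$ of the generator satisfies*

$$\|\widehat P-P\|\le\ell^{\kappa_0}\eta+\epsilon.$$

*If $\ell^{\kappa_0}\eta\le1$, the same bound holds for $\|\pi-P\|$.*

*Proof.* Choose an integer $\kappa_0$ with $2^{\kappa_0}\ge400C$. Set $\tau=\epsilon/\ell^{\kappa_0}$ and $e_d=2(2C)^d(\eta+\tau)$. Since $\ell=2^D$ with $D\ge1$,

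$$e_D\le(\ell^{\kappa_0}\eta+\epsilon)/100.$$

If $\ell^{\kappa_0}\eta>2$, any generator meets the bound. We may therefore assume that $e_D\le3/100$.

For a single position $I$, let $\pi_I$ be an empirical distribution with $\|\pi_I-P_I\|\le\tau$. Let $\phi_I(x)$ be the basis vector of $\mathbb R^\Sigma$ indexed by $x$. With $a,b$ given by Lemma 3, the vector $\theta(y)=(\langle a(x),b(y)\rangle)_{x\in\Sigma}$ has norm at most $B$. Hence this pair is $e_0$-accurate.

Apply Algorithm 1 to the larger dyadic intervals, by increasing length. Allow a failure probability of $\delta/(4\ell)$ for each interval, including single positions. Since $C(e_d+\eta+\tau)\le e_{d+1}$, Lemma 5 shows that the pairs for intervals of length $2^d$ are $e_d$-accurate. In particular, the measures form a hierarchical model with bound $K$.

Now replace the exact draws from these measures by the sampler of Lemma 2, with $\zeta$ equal to $\delta/2$ divided by the total number of draws. As long as the preceding steps have succeeded, each draw can be coupled with an exact one, except with probability $\zeta$. The total failure probability is thus at most $\delta$.

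The bounds $B$ and $K$, the dimension $R$ and the precision of the regressions are the same at every level. All features and all values $g_I$ of a word are computed in one bottom-up pass. The algorithm and its outputs therefore run in polynomial time.

Let $\pi$ be the measure built for the whole interval. Then $\|\pi-P\|\le e_D$ and $\|\bar\pi-P\|\le2e_D$. The generator is the sampler of Lemma 2 with $\zeta=\epsilon/2$. □

We can now return to trees.

**Theorem 2.** *There are an absolute constant $\kappa$ and an algorithm with the following property. Let $L\ge2$ and $\epsilon,\delta\in(0,1)$. Let $P$ be a stochastic tree language with $\rho=P(|t|>L)\le1/2$, and let $S$ be a score such that $(P,S)$ is $\eta$-close to dimension $n$ on $T_L$.*

*Given $n,L,\epsilon,\delta$, examples from $P$ and queries to $S$, the algorithm runs in time polynomial in $N,|\mathcal F|,L,1/\epsilon,1/\delta$. It outputs a generator and an evaluator, both running in polynomial time. With probability $1-\delta$, the distribution $\widehat P$ of the generator satisfies*

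$$\|\widehat P-P\|\le L^\kappa\eta+2\rho+\epsilon.$$

*If $L^\kappa\eta\le1$, the evaluator satisfies the same bound.*

*Proof.* Let $P'$ be $P$ conditioned on $T_L$, so that $\|P'-P\|=2\rho$. We obtain examples from $P'$ by discarding the larger trees. Polynomially many trials supply enough examples, except with probability $\delta/2$.

On $T_L$, the distribution $P'$ is within $2\eta$ of both $r/(1-\rho)$ and $S/((1-\rho)Z)$. Transport $P'$ and $S$ to words by $\mathrm{enc}$, with score zero outside its image. By Lemma 1, (H) holds with error $2\eta$ and with a rank polynomial in $N$ and $L$.

Apply Theorem 1 with failure probability $\delta/2$. Decode each generated word, and return a fixed tree if the word is not an encoding. This cannot increase the $\ell_1$ distance. The evaluator is $\pi(\mathrm{enc}(t))$ on $T_L$ and zero elsewhere. Since $2\ell^{\kappa_0}\le L^{4\kappa_0+1}$, we can take $\kappa=4\kappa_0+1$. □

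With $\eta=0$, Theorem 2 covers every rational stochastic tree language with an exact unnormalized score. The tail probability $\rho$ is not multiplied by $L^\kappa$, so targets of infinite expected size are allowed. The absence of $n$ from the error factor takes us beyond the rational class.

**Corollary 1.** *Fix $\alpha>0$ and a bound on the arities. Suppose that $S$ is a positive multiple of $P$ and that $\rho\le1/2$. Suppose also that, for a known $A\ge1$ and every $n$, the distribution $P$ is within $An^{-\alpha}$ on $T_L$ of a rational series of dimension $n$. Then $P$ can be learned with error $2\rho+\epsilon$, with probability $1-\delta$, in time polynomial in $A,|\mathcal F|,L,1/\epsilon,1/\delta$.*

*Proof.* Apply Theorem 2 with $n=\lceil(2AL^\kappa/\epsilon)^{1/\alpha}\rceil$ and accuracy $\epsilon/2$. □

*Example 1.* Consider a probabilistic tree automaton with infinitely many states $q_1,q_2,\dots$, in which the expected number of occurrences of $q_i$ in a run is $O(i^{-1-\alpha})$. Deleting the states after $q_n$ gives a rational series of dimension $n$ and removes a mass $O(n^{-\alpha})$. Corollary 1 therefore applies for every $\alpha>0$. A guarantee of the form $\sqrt n\,\eta$ would not yield convergence for $\alpha\le1/2$.

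Scores can also be simulated by sampling, as observed for strings in [10]. A *conditional query* takes a proper prefix of the preorder notation of a tree and returns the next symbol, drawn from its conditional distribution. The answer is an arbitrary symbol if the prefix has probability zero.

**Corollary 2.** *Suppose that $\rho\le1/2$ and that $P$ is within $\eta$ on $T_L$ of a rational series of dimension $n$. Then the guarantee of Theorem 2 for the generator can be achieved from conditional queries alone.*

*Proof.* For each prefix of length less than $L$, estimate the distribution of the next symbol from $m$ queries. Each estimate is computed when first needed and then kept. Let $S(t)$ be the product of the estimates along $t$.

Coupling the true and estimated processes for $L$ steps gives $\mathbb E\sum_{t\in T_L}|S(t)-P(t)|\le L\sqrt{|\mathcal F|/m}$. By Markov's inequality, for a polynomial $m$, this sum is at most $\epsilon/(2L^\kappa)$ with probability $1-\delta/2$. Examples are generated by independent queries and discarded if they are unfinished after $L$ symbols. We conclude by Theorem 2, with parameters $\epsilon/2$ and $\delta/2$. □

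For strings and $\eta=0$, this recovers the polynomial-time learnability proved in [10].

Finally, the factor $\ell^{\kappa_0}$ in Theorem 1 cannot be replaced by a subpolynomial one.

**Proposition 1.** *No algorithm that uses polynomially many examples and queries achieves the guarantee of Theorem 1 with $\ell^{\kappa_0}$ replaced by $o(\ell/\log^2\ell)$. This holds even for $n=2$, three letters and $S=P$.*

*Proof.* Let $s$ be a power of two of order $\log^2\ell$, and let $\chi:\{0,1\}^{s-1}\to\{0,1\}$ be uniformly random. To draw from $P$, choose uniformly one of the $\ell/s$ aligned blocks of length $s$. Write $u\chi(u)$ in this block, with $u$ uniform, and write blanks elsewhere.

Across a dyadic interval of length at least $s$, the rank is at most two, since one side is entirely blank. For a shorter interval, remove the words whose chosen block contains it. This removes a mass $s/\ell$ and leaves rank at most one. Hence (H) holds with $\eta=s/\ell$.

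Each example or query reveals at most one value of $\chi$, and the other values remain independent and uniform. For each block and each unrevealed $u$, the expected error on the two words containing $u0$ and $u1$ is at least their total probability. After $q$ examples and queries, the expected error is therefore at least $1-q2^{1-s}$. This tends to one when $q$ is polynomial in $\ell$.

With $\epsilon=\delta=1/10$, the improved guarantee would bound the expected error by $3/10+o(1)$, a contradiction. □

## 5 Discussion, Future Work and Conclusion

Given examples and approximate scores, a stochastic tree language that is close to a rational series can be learned in polynomial time. The approximation error is multiplied by a factor that does not depend on the dimension. The generator always defines a probability distribution, so the problems of sign and summability raised in [1] do not arise for it.

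The result has three limitations. First, the hypothesis is not a multiplicity tree automaton, because its bottom-up transitions solve regression problems. We do not know whether a linear representation of polynomial dimension can be learned with the same guarantee.

Second, the polynomials have large degrees, and the bound is informative only when $\eta$ is below $L^{-\kappa}$. We have not tried to optimize them, and we make no claim of practical efficiency.

Third, Proposition 1 concerns hypothesis (H), in which each interval has its own approximation. When a single rational series approximates the target, as in Definition 1, a much smaller factor may be achievable. We leave the determination of the best factor for trees to future work.
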